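# A short proof of the saddle point theorem for Meyer's cartoon-texture decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kindermann and Osher showed that Meyer's decomposition problem has a saddle point and no duality gap. We derive this from the first order condition of a quadratic maximization problem and a passage to the limit. The only theorem used is the weak compactness of bounded sequences in $L^2$. When the problem is posed among square integrable functions of finite total variation, the proof works on every open set in every dimension. On bounded Lipschitz domains in dimensions one and two this is exactly the original setting. On the whole space the original definition also asks for integrability. We show separately that with this requirement the theorem is true on $\mathbb R^2$ and false on $\mathbb R$.

## 1 Introduction

A cartoon-texture decomposition writes an image $f$ as $u+v$, with the geometric content in $u$ and the oscillations in $v$. The model of Rudin, Osher and Fatemi [17] measures $u$ by its total variation and $v$ in $L^2$. Meyer [15] measures $v$ in the G-norm $\|\cdot\|_*$, which is small on oscillating patterns. The cartoon is then a minimizer of

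$$M(u):=\lambda\|f-u\|_*+|u|_{BV},\qquad \lambda>0. \tag{1}$$

The main theorem of Kindermann and Osher [10, Theorem 3.3] says that the inf-sup form of this problem has a saddle point and no duality gap, and that the minimizers of $M$ are the first components of the saddle points. Their proof appeals to a general minimax theorem, whose hypotheses are checked with the Sobolev–Poincaré inequality.

Our aim is a proof that needs neither of these tools. The dual problem imposes two constraints on one function. We give each constraint its own variable, $p$ and $q$, and penalize their difference by $\frac k2\|p-q\|_{L^2}^2$. At a maximizer, the first order condition says that $u=k(p-q)$ nearly closes the duality gap. All necessary bounds come from the fact that the two norms in (1) are dual to each other. One passage to the limit then gives the minimizer, the dual solution and the equality of their values.

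Section 2 fixes the definitions. Section 3 discusses earlier arguments and contains the proof. Section 4 treats the integrability requirement on the whole space, which the proof in [10] does not address. That section is not needed for bounded domains.

## 2 G-norm

Let $\Omega\subset\mathbb R^n$ be open, $n\ge1$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2=L^2(\Omega)$. The total variation of $u\in L^2$ is

$$|u|_{BV}:=\sup\{\langle u,\nabla\cdot\phi\rangle \mid \phi\in C_0^\infty(\Omega)^n,\ |\phi(x)|\le1\}, \tag{2}$$

and we put

$$X:=\{u\in L^2\mid |u|_{BV}<\infty\},\qquad \mathcal B:=\{p\in L^2\mid |p|_{BV}\le1\}.$$

If $\Omega$ is a bounded Lipschitz domain and $n\le2$, then $X$ is the usual space $BV(\Omega)$, because $BV\subset L^2\subset L^1$ there [1]. This inclusion is what makes the pairings in [10] well defined. It plays no part in the proof in Section 3.

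We use the G-norm in the form adopted in [10, (6)] and [11]:

$$\|v\|_*:=\sup_{p\in\mathcal B}\langle v,p\rangle,\qquad v\in L^2. \tag{3}$$

Both (2) and (3) are suprema of symmetric families of continuous linear functionals. Hence they take values in $[0,\infty]$ and are even, positively homogeneous, convex and weakly lower semicontinuous on $L^2$.

Testing (3) with $p=u/t$, where $t>|u|_{BV}$, gives Meyer's inequality

$$\langle u,v\rangle\le|u|_{BV}\|v\|_*\qquad\text{if both factors are finite.} \tag{4}$$

Moreover,

$$|u|_{BV}=\sup_{\|q\|_*\le1}\langle u,q\rangle\qquad\text{for all }u\in L^2. \tag{5}$$

Here "$\ge$" follows from (4), and "$\le$" holds because every $q=\nabla\cdot\phi$ in (2) satisfies $\|q\|_*\le1$. (In [10] this identity is asserted only for plain images. For other $u$ it is only the attainment of the supremum that can fail.)

## 3 Meyer-decomposition

We first recall the earlier approaches. Existence of minimizers of (1) is treated in [3] for discrete images and in [2] for bounded planar domains. The saddle point theorem is deduced in [10] from the minimax theorem in [9, Chapter VI]. Dual characterizations of minimizers of related functionals are given in [16]. For an elementary proof of a minimax theorem in finite dimensions, see [7].

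The shortest other route that we know comes from interpolation theory. As a function of $f$, the value $\inf M$ is a $K$-functional, and in particular a seminorm. The Hahn–Banach theorem supplies a norming functional, and the Sobolev–Poincaré inequality shows that it is represented by an $L^2$ function, which solves the dual problem. This is the classical duality between sums and intersections [5, Section 2.7]. For its use with optimal decompositions see [13] and the short direct proof in [12]. The minimizer must then be produced by a second argument. The ingredients compare as follows.

| Proof | Equality of the values | $L^2$ bounds | Minimizer |
|---|---|---|---|
| Kindermann–Osher | minimax theorem | Sobolev–Poincaré | minimax theorem |
| $K$-functional | Hahn–Banach and Riesz | Sobolev–Poincaré | separate weak limit |
| Below | derivative of a quadratic, weak limit | inequality (4) | the same weak limit |

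Obtaining a multiplier as the scaled residual of a quadratic penalty is an old device, used by Beltrami [4] and McShane [14]. Decoupling constraints by doubling the variable is also standard [6]. Such arguments normally need a constraint qualification to keep the multipliers bounded. Our observation is that for Meyer's problem inequality (4) alone bounds both the penalized maximizers and the multipliers.

Fix $f\in L^2$ and $\lambda>0$. For $u\in X$ and $p\in\mathcal B$ let

$$L(u,p):=\lambda\langle f-u,p\rangle+|u|_{BV},\qquad G(p):=\inf_{u\in X}L(u,p). \tag{6}$$

By (3) we have $M(u)=\sup_{p\in\mathcal B}L(u,p)$, and therefore

$$G(p)\le L(u,p)\le M(u). \tag{7}$$

We also set

$$\mathcal K:=\{q\in L^2\mid\|q\|_*\le1/\lambda\}.$$

The sets $\mathcal B$ and $\mathcal K$ are convex, weakly closed and contain $0$. They need not be bounded.

**Definition 3.1.** *A pair $(\bar u,\bar p)\in X\times\mathcal B$ is a saddle point if $L(\bar u,p)\le L(\bar u,\bar p)\le L(u,\bar p)$ for all $u\in X$ and $p\in\mathcal B$.*

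By (7), this is equivalent to $G(\bar p)=M(\bar u)$. It is the notion used in the proofs of [10], and it implies the equality of values displayed in [10, (20)].

**Theorem 3.2.** *Let $\Omega\subset\mathbb R^n$ be open, $f\in L^2(\Omega)$ and $\lambda>0$. Then $L$ has a saddle point in $X\times\mathcal B$, and*

$$\max_{p\in\mathcal B\cap\mathcal K}G(p)=\sup_{p\in\mathcal B}\,\inf_{u\in X}L(u,p)=\inf_{u\in X}\,\sup_{p\in\mathcal B}L(u,p)=\min_{u\in X}M(u). \tag{8}$$

*A function minimizes $M$ on $X$ if and only if it is the first component of a saddle point.*

*Proof.* **Step 1: a quadratic problem.** For $k=1,2,\dots$ we maximize

$$Q_k(p,q):=\langle f,p\rangle-\frac k2\|p-q\|^2\qquad\text{over }\mathcal B\times\mathcal K. \tag{9}$$

Since $Q_k(0,0)=0$, only pairs with $Q_k(p,q)\ge0$ matter. By (4) such pairs satisfy

$$\|p\|^2+\|q\|^2=\|p-q\|^2+2\langle p,q\rangle\le2\|f\|\,\|p\|+\frac2\lambda, \tag{10}$$

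so they lie in a ball independent of $k$. As $Q_k$ is weakly upper semicontinuous, weak compactness gives a maximizer $(p_k,q_k)$ in this ball.

**Step 2: the first order condition.** Put $u_k:=k(p_k-q_k)$. For any $(p,q)\in\mathcal B\times\mathcal K$, the derivative of $Q_k$ at $(p_k,q_k)$ in the direction $(p-p_k,q-q_k)$ is at most zero. Written out, this says

$$\langle f-u_k,p\rangle+\langle u_k,q\rangle\le\langle f,p_k\rangle-\frac1k\|u_k\|^2. \tag{11}$$

By (3) and (5), the supremum of the left side over $\mathcal B\times\mathcal K$ is $M(u_k)/\lambda$. Hence

$$M(u_k)\le\lambda\langle f,p_k\rangle. \tag{12}$$

**Step 3: the limit.** By (12), the sequences $|u_k|_{BV}$ and $\|f-u_k\|_*$ are bounded. So is $\|u_k\|$, because (4) gives

$$\|u_k\|^2=\langle u_k,f\rangle+\langle u_k,u_k-f\rangle\le\|f\|\,\|u_k\|+|u_k|_{BV}\|f-u_k\|_*. \tag{13}$$

Along a subsequence, $u_k\rightharpoonup\bar u$ and $p_k\rightharpoonup\bar p$. Then also $q_k=p_k-u_k/k\rightharpoonup\bar p$. Weak closedness, lower semicontinuity and (12) yield

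$$\bar p\in\mathcal B\cap\mathcal K,\qquad M(\bar u)\le\lambda\langle f,\bar p\rangle. \tag{14}$$

All assertions follow from (14). Since $\bar p\in\mathcal K$, inequality (4) gives $L(u,\bar p)\ge\lambda\langle f,\bar p\rangle$ for every $u\in X$. Thus $M(\bar u)\le G(\bar p)$. By (7), the pair $(\bar u,\bar p)$ is a saddle point and (8) holds. Any minimizer $u$ satisfies $M(u)=G(\bar p)$, so $(u,\bar p)$ is a saddle point. Conversely, any saddle point $(u,p)$ satisfies $M(u)=G(p)\le\inf M$. $\square$

On a bounded domain we did not have to normalize $f$. There $\mathcal B$ contains all constants, so a function of finite G-norm has mean zero. Hence $\int_\Omega\bar p=0$ and $\int_\Omega\bar u=\int_\Omega f$. If $f$ has mean zero, as assumed in [10], then so do both components of the saddle point.

The formula for the dual functional and the optimality conditions [10, Lemma 3.2 and Theorem 3.4] hold in the same generality.

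**Proposition 3.3.** *For $p\in\mathcal B$ we have $G(p)=\lambda\langle f,p\rangle$ if $p\in\mathcal K$, and $G(p)=-\infty$ otherwise. A pair $(u,p)\in X\times\mathcal B$ is a saddle point if and only if*

$$p\in\mathcal K,\qquad |u|_{BV}=\lambda\langle u,p\rangle,\qquad\|f-u\|_*=\langle f-u,p\rangle. \tag{15}$$

*Proof.* If $p\in\mathcal K$, then (4) shows that the infimum in (6) is attained at $u=0$. Otherwise some $w\in\mathcal B$ has $\lambda\langle w,p\rangle>1$, and $L(tw,p)\to-\infty$ as $t\to\infty$. For $p\in\mathcal B\cap\mathcal K$ we have

$$M(u)-G(p)=\big(|u|_{BV}-\lambda\langle u,p\rangle\big)+\lambda\big(\|f-u\|_*-\langle f-u,p\rangle\big),$$

and both brackets are nonnegative. $\square$

## 4 Integrability on the whole space

Besides bounded domains, [10] considers $\Omega=\mathbb R$ and $\Omega=\mathbb R^2$. The space $BV$ is defined there as a subspace of $L^1$, so that $BV=X\cap L^1$. The proof in [10] uses that $\{p\in BV\mid|p|_{BV}\le1\}$ is closed and bounded in $L^2$. On $\mathbb R^2$ this is true only if $BV$ is read as $X$, which is the case covered by Theorem 3.2. On $\mathbb R$ the set is unbounded under either reading. We now determine what happens if integrability is required.

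On $\mathbb R$ the statement becomes false. Take $f(x)=1/(1+|x|)$ and $p_R=\frac12\chi_{(-R,R)}$, so that $|p_R|_{BV}=1$. For every $u\in L^1$ we have $\langle f-u,p_R\rangle\to\infty$ as $R\to\infty$. Thus $M\equiv\infty$ on $BV$. Since $L$ is finite, there is no saddle point.

On $\mathbb R^2$ the statement remains true, because a saddle point can be chosen with bounded support. For the rest of this section let $\Omega=\mathbb R^2$. We need three standard ways of cutting a function.

**Lemma 4.1.** *Let $w\in X$, let $S=(-R,R)^2$, and put $T_\delta w=\max(-\delta,\min(w,\delta))$ for $\delta>0$. Let $\eta:\mathbb R^2\to[0,1]$ be Lipschitz with $\nabla\eta$ of compact support. Then*

$$|\chi_Sw|_{BV}\le|w|_{BV}, \tag{16}$$

$$|T_\delta w|_{BV}+|w-T_\delta w|_{BV}\le|w|_{BV}, \tag{17}$$

$$|\eta w|_{BV}+|(1-\eta)w|_{BV}\le|w|_{BV}+2\int|w|\,|\nabla\eta|\,dx. \tag{18}$$

*Proof.* A square is an intersection of four half-planes, so by symmetry we may replace $S$ in (16) by $H=\{x_1<R\}$. Mollifications of $w$ converge in $L^2$ and have no larger variation. The left sides are lower semicontinuous in $w\in L^2$, and the integral in (18) is continuous. We may therefore take $w$ smooth.

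Then (17) follows from the chain rule and (18) from the product rule. For (16), integration by parts gives

$$|\chi_Hw|_{BV}\le\int_H|\nabla w|\,dx+\int_{\mathbb R}|w(R,x_2)|\,dx_2 .$$

For almost every $x_2$ we have $w(\cdot,x_2)\in L^2(\mathbb R)$, and hence $|w(R,x_2)|\le\int_R^\infty|\partial_1w|\,dx_1$. This proves (16). $\square$

We also use the Sobolev inequality $\|w\|\le C|w|_{BV}$ for $w\in BV(\mathbb R^2)$ [1, Theorem 3.47]. It extends to $X$ by letting $R\to\infty$ in (16). The next lemma is of a known type. Compare the analysis of level sets by Chambolle, Duval, Peyré and Poon [8, Section 4]. Its proof is the usual density argument for minimal boundaries.

**Lemma 4.2.** *Let $u\in X$ and $q\in L^2(\mathbb R^2)$ satisfy $\|q\|_*\le1$ and $|u|_{BV}\le\langle u,q\rangle$. Then $u$ has bounded support.*

*Proof.* The functional $D(w):=|w|_{BV}-\langle w,q\rangle$ is nonnegative, positively homogeneous and lower semicontinuous on $L^2$, and $D(u)=0$. Choose $r>0$ with $\|q\chi_{\{|x|>r\}}\|\le1/(2C)$. For $w\in X$ we get

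$$|w|_{BV}\le D(w)+\int_{|x|<r}|wq|\,dx+\frac12|w|_{BV},$$

and therefore

$$\|w\|\le2C\Big(D(w)+\int_{|x|<r}|wq|\,dx\Big). \tag{19}$$

By (17), the functions $s_\delta:=T_\delta u/\delta$ satisfy $D(s_\delta)=0$. Since $|s_\delta|\le1$, they are bounded in $L^2$ by (19). As $\delta\to0$ they converge pointwise to $s:=\operatorname{sign}u$, so $E:=\{u\ne0\}$ has finite measure by Fatou's lemma. By dominated convergence $s_\delta\to s$ in $L^2$. Thus $s\in X$ and $D(s)=0$.

Let $m(\rho)$ be the measure of $E\cap\{|x|>\rho\}$, a locally Lipschitz function of $\rho$. For $\rho>r$ and $h>0$ take $\eta=\min(1,(|x|-\rho)_+/h)$. By (18),

$$D(\eta s)\le D(\eta s)+D((1-\eta)s)\le2\,\frac{m(\rho)-m(\rho+h)}h .$$

Since $\eta s$ vanishes for $|x|<r$, inequality (19) gives

$$\sqrt{m(\rho+h)}\le\|\eta s\|\le4C\,\frac{m(\rho)-m(\rho+h)}h .$$

Hence $\sqrt m\le-4Cm'$ almost everywhere on $(r,\infty)$. If $m$ never vanished, we would have $(\sqrt m)'\le-1/(8C)$ almost everywhere on this half-line, which is impossible. $\square$

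**Theorem 4.3.** *For $\Omega=\mathbb R^2$, Theorem 3.2 remains true when $X$ and $\mathcal B$ are replaced throughout by $X\cap L^1$ and $\mathcal B\cap L^1$.*

*Proof.* If $p\in\mathcal B$, then $\chi_Sp\in\mathcal B\cap L^1$ by (16), and $\chi_Sp\to p$ in $L^2$ as $R\to\infty$. So the replacement does not change the G-norm. It suffices to find an integrable pair satisfying (14), since the last paragraph of the proof of Theorem 3.2 then applies unchanged.

Let $(\bar u,\bar p)$ be the pair constructed in that proof. By (15) and Lemma 4.2 with $q=\lambda\bar p$, the function $\bar u$ has bounded support.

Suppose $\bar u\ne f$. The finite number $\|f-\bar u\|_*$ is positive, because $\mathcal B$ contains a positive multiple of every test function. For $q=(f-\bar u)/\|f-\bar u\|_*$, condition (15) gives $\langle\bar p,q\rangle=1\ge|\bar p|_{BV}$. By Lemma 4.2, $\bar p$ has bounded support too.

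Suppose $\bar u=f$. Choose $S$ to contain the support of $f$, and replace $\bar p$ by $\chi_S\bar p$. This does not change $\langle f,\bar p\rangle$. By (16) the new function lies in $\mathcal B$. It lies in $\mathcal K$ because

$$\langle\chi_S\bar p,w\rangle=\langle\bar p,\chi_Sw\rangle\le1/\lambda\qquad\text{for all }w\in\mathcal B.$$

In both cases (14) holds for two $L^2$ functions of bounded support, and such functions are integrable. $\square$

## 5 Conclusion

The saddle point theorem for Meyer's functional follows from the first order condition (11) and the two estimates (10) and (13). The proof of Theorem 3.2 uses only that the total variation is a supremum of a symmetric family of continuous linear functionals and that the G-norm is its dual. It therefore applies word for word to any such pair on a real Hilbert space. Finer properties of $BV$ are needed only to identify $X$ with $BV$ on bounded domains and to obtain integrable solutions in the plane.
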